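# A First-Moment Analysis of Adaptive Bandit Learning in Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit bandit learning in two-sided matching markets whose utilities are linear in observed contexts. The main theorem of Lin, Mauras, Perchet and Merlis (2026) states that, for stochastic contexts, their algorithm BARB gives every player a stable regret of $O(\log^2 T/\Delta_{\min}^2)$, where $\Delta_{\min}$ is a probabilistic preference gap. We give an elementary proof of this theorem, for the same algorithm and the same parameters. A deterministic inequality bounds the regret of every run by an affine function of two counts: rounds with a near-tie, and rounds with an inaccurate estimate. It then suffices to bound the means of these counts. The only concentration inequality needed is the scalar sub-Gaussian tail bound, and the contexts need not be independent across rounds. We also give short proofs of the accompanying $\tilde\Theta(T^{2/3})$ upper and lower bounds.

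## 1 Introduction

In a two-sided matching market, such as a market of workers and jobs, each participant ranks the other side. A matching is *stable* if no two participants would leave their partners for each other. When the rankings are known, deferred acceptance computes the stable matching that is best for the proposing side (Gale and Shapley, 1962).

An online platform has to learn the workers' rankings from noisy feedback, and the jobs on offer keep changing. Lin et al. (2026) model this as a linear contextual bandit, with workers as players and jobs as arms. Their Batched Adaptive Regret-Balancing algorithm (BARB) estimates utilities to a candidate precision. It restarts at a finer precision once it has seen too many rounds in which it could not rank the arms.

Their analysis rests on two high-probability events. The first says that every estimate used during the run is accurate, and comes from a self-normalized martingale inequality. The second says that the precision never becomes much finer than the preference gap, and comes from a multiplicative Chernoff bound. We show that neither event is needed. The restart rule already makes the cost of the whole run proportional to the number of unresolved rounds in the last completed batch, and this number has a small mean.

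### 1.1 Main Contributions

**A Pathwise Regret Inequality.** We bound the regret of every run in terms of the number of near-ties and the number of inaccurate rounds (Eq. (5)). This replaces the tail estimate for the final batch, and the decomposition of the regret over good and bad events.

**Estimation with a Fixed Design.** Since inaccurate rounds are merely counted, an error probability of order $1/T$ in each single round is enough. Within a batch, BARB chooses its samples without looking at the rewards, so a scalar tail bound provides this probability.

**Theoretical Regret Guarantees.** These two observations prove Theorem 3.1 of Lin et al. (2026), with the same dependence of the leading term on the market size and the dimension. Their Theorem 3.2 follows from the same inequality. For their lower bound, Theorem 3.3, we keep their instances and replace the nested case analysis by a one-round welfare inequality. We do not treat their separate algorithm for adversarial contexts.

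### 1.2 Related Work

**Bandit Learning in Matching Markets.** The problem goes back to Das and Kamenica (2005), and Liu et al. (2020) gave regret guarantees for it. Contextual markets were studied by Li et al. (2022) and by Parikh et al. (2024), who use coordinatewise confidence widths under a spectral assumption. The closest work is Lin et al. (2026), which contains the only earlier proof of the theorem that we know. The model, the gap, the algorithm and the hard instances are theirs, as is the summation of batch costs as a geometric series. The observation that only a player's top $N$ arms matter appears in Kong and Li (2023).

**Linear Bandits and Selective Sampling.** Making the design independent of the noise, so that scalar inequalities apply, is an idea of Auer (2002), also used by Chu et al. (2011). Cesa-Bianchi et al. (2009) exploit it for a sampling rule based on a Mahalanobis norm. Tullii et al. (2024) use such a rule in dynamic pricing and analyze it through Abbasi-Yadkori et al. (2011). Bounds in terms of the number of small-margin rounds are standard in selective sampling (Cesa-Bianchi et al., 2009; Dekel et al., 2010). We count exploration rounds by a known determinant argument (Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022), which we give in full.

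## 2 Problem Formulation

We use the model of Lin et al. (2026). There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge\max\{N,2\}$. The horizon is $T\ge2$, and $[n]=\{1,\dots,n\}$.

### 2.1 Preference Structure

Each arm has a strict ranking of the players, which is fixed and known. In round $t$ the platform sees contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$ and then chooses a matching $\mu_t$. The utility of $p_i$ for $a_j$ is
$$U_{i,j}(t)=\theta_i^\top x_j(t),$$
where $\theta_i$ is unknown. If $\mu_t(i)=j$, the platform observes the reward $U_{i,j}(t)+\epsilon_{i,j}(t)$. An unmatched player earns $0$.

**Assumption 1.** We have $\|x_j(t)\|_2\le B_x$ and $\|\theta_i\|_2\le B_\theta$ for positive constants with $B_y:=2B_xB_\theta\le1$.

**Assumption 2.** The noises $\epsilon_{i,j}(t)$ are i.i.d., centered and $R$-sub-Gaussian, and are drawn independently of the contexts.

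Lin et al. specify i.i.d. noise in their model and express sub-Gaussianity through a filtration. Appendix A.1 shows that the theorem also follows from their filtration condition alone, so it does not depend on the independence in Assumption 2.

### 2.2 Matching and Stability

Preference lists are complete, so every participant prefers any partner to none. A pair $(p_i,a_j)$ *blocks* a matching in round $t$ if each strictly prefers the other to its current assignment, where players rank arms by $U(t)$. A matching with no blocking pair is *stable*. The *optimal stable share* $U_i^*(t)$ is the largest utility that $p_i$ obtains in a stable matching of round $t$. Ties among utilities are allowed.

### 2.3 Regret Definition

The *player-optimal stable regret* of $p_i$ is
$$Reg_i(T)=\mathbb E\sum_{t=1}^T r_i(t),\qquad r_i(t):=U_i^*(t)-U_{i,\mu_t(i)}(t),$$
where $U_{i,\mu_t(i)}(t)=0$ if $p_i$ is unmatched. Assumption 1 gives $r_i(t)\le B_y$.

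## 3 Contextual Matching Markets with Stochastic Contexts

Suppose that the tuples $(x_1(t),\dots,x_K(t))$ are i.i.d. over rounds. The *minimum difference* in round $t$ is
$$\delta_{\min}(t)=\min_{i\in[N]}\ \min_{j\ne j'}|U_{i,j}(t)-U_{i,j'}(t)|.$$
We drop $t$ when only its law matters.

**Definition 1** (Minimum Preference Gap; Lin et al., 2026).
$$\Delta_{\min}:=\sup\Big\{\Delta>0:\ \mathbb P(\delta_{\min}\ge\Delta)\ge1-\frac{\log T}{T\Delta^2}\Big\}.$$

The set contains $\sqrt{\log T/T}$. It contains no $\Delta>1$, because $\delta_{\min}\le1$. Both sides of its defining inequality are left-continuous in $\Delta$, so the supremum is attained. Hence
$$0<\Delta_{\min}\le1,\qquad T\,\mathbb P(\delta_{\min}<\Delta_{\min})\le\frac{\log T}{\Delta_{\min}^2}.\tag{1}$$

### 3.1 Batched Adaptive Regret-Balancing Algorithm

BARB takes a ridge parameter $\lambda>0$ and an initial candidate gap $\Delta_1>0$. Its other parameters are
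$$\kappa=1+\frac{TB_x^2}{\lambda},\qquad \eta=R\sqrt{d\log(T^2\kappa)}+\sqrt\lambda B_\theta,\qquad b=\frac{3\log T}{16},\qquad \Delta_{k+1}=\frac{\Delta_k}{\sqrt2}.$$
Each player keeps a sample of context–reward pairs $(z_\ell,y_\ell)$, which defines
$$V_i=\lambda I+\sum_\ell z_\ell z_\ell^\top,\qquad \hat\theta_i=V_i^{-1}\sum_\ell z_\ell y_\ell .$$
We write $\|x\|_A=\sqrt{x^\top Ax}$.

> **Algorithm 1: BARB** (Lin et al., 2026)
>
> Run batches $k=1,2,\dots$ until $T$ rounds have been played. Each batch starts with empty samples. A round $t$ of batch $k$ proceeds as follows.
>
> 1. Form the bipartite graph of the pairs $(i,j)$ with $\|x_j(t)\|_{V_i^{-1}}>\Delta_k/\eta$.
> 2. *Exploration.* If the graph has an edge, play a maximum cardinality matching of it. Each matched player adds its context and reward to its sample.
> 3. *Exploitation.* Otherwise, play the outcome of player-proposing deferred acceptance on the estimates $\hat U_{i,j}(t)=\hat\theta_i^\top x_j(t)$. The samples do not change. *Flag* the round if, for some player, two of its $q$ largest estimates differ by at most $2\Delta_k$.
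> 4. End the batch if it now contains more than $b/\Delta_k^2$ flagged rounds.

The full version of BARB has $q=\min\{N+1,K\}$. Our proof also covers the test on all arms, $q=K$. The matching in step 2 is selected from the graph by any fixed rule.

### 3.2 Theoretical Analysis

As in Lin et al. (2026), $O(\cdot)$ treats $N,d,R,B_x,B_\theta,\lambda$ and $\Delta_1$ as constants. Put
$$C=Nd(\eta^2+\Delta_1^2)\log\kappa+b+\Delta_1^2,\qquad \bar k=\log_2(2+32T\Delta_1^2),\qquad \rho_T=\frac{54Nd\,\bar k}{\sqrt\kappa\,\log T}.$$
Then $C=O(\log^2T)$ and $\rho_T=O(T^{-1/2})$. None of these quantities depends on $K$ or on the context distribution.

**Theorem 3.1** (Upper Bound for Stochastic Contexts). *Under Assumptions 1 and 2, with stochastic contexts, BARB satisfies, for every player $p_i$,*
$$Reg_i(T)\le B_yC\Big(\frac{91}{\Delta_{\min}^2}+\frac{2}{\Delta_1^2}+\rho_T\Big)=O\Big(\frac{\log^2T}{\Delta_{\min}^2}\Big).\tag{2}$$

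We outline the argument here. The complete proof is in Appendix A.

*Proof Sketch.* Apart from rounds with inaccurate estimates, batch $k$ has at most $C/\Delta_k^2$ rounds with positive regret. If $m$ is the last batch, these add up to at most $2C/\Delta_m^2$. Suppose that $m\ge2$ and $4\Delta_{m-1}<\Delta_{\min}$, since otherwise this sum is already small enough.

Batch $m-1$ ended, so it had more than $b/(2\Delta_m^2)$ flagged rounds. Each of them had either $\delta_{\min}(t)<\Delta_{\min}$ or an inaccurate estimate. Thus $1/\Delta_m^2$ is at most $2/b$ times the number of such rounds. Taking expectations and using (1) gives the theorem. ∎

*Remark 3.1.* The proof uses the distribution of the contexts only through (1). The theorem therefore holds whenever the rounds share a common context distribution, with arbitrary dependence between rounds.

### 3.3 Matching Asymptotic Regret Bounds

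**Assumption 3.** There are constants $c,\Delta_0>0$ such that $\mathbb P(\delta_{\min}\le\Delta)\le c\Delta$ for all $0<\Delta\le\Delta_0$.

**Theorem 3.2.** *If Assumption 3 also holds, BARB satisfies $Reg_i(T)=O(T^{2/3}\log^{4/3}T)$ for every player, for all sufficiently large $T$.*

*Proof.* Appendix A establishes, for every $\Delta>0$,
$$Reg_i(T)\le B_yC\Big(\frac{64}{\Delta^2}+\frac{27\,T\,\mathbb P(\delta_{\min}<\Delta)}{\log T}+\frac2{\Delta_1^2}+\rho_T\Big).\tag{3}$$
Take $\Delta=(\log T/T)^{1/3}$, which is eventually at most $\Delta_0$. The first two terms in the bracket then sum to at most $(64+27c)(T/\log T)^{2/3}$. ∎

**Theorem 3.3.** *Let $N=K=3$. For every horizon $T$ and every policy, there is an instance on which some player has regret $\Omega(T^{2/3})$. The instance satisfies Assumptions 1–3 with absolute constants, and the constant in $\Omega(\cdot)$ is absolute.*

The proof is in Appendix B.

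## 4 Conclusions and Discussions

The regret of BARB is bounded on every run by an affine function of two counts, so its expected regret can be analyzed one round at a time. The matching market enters only through Lemma A.1. The same argument therefore applies to any benchmark that can be computed from the players' top $N$ choices.

## Appendix A. Proof of Theorem 3.1

Call an exploitation round $t$ of batch $k$ *accurate* if $|\hat U_{i,j}(t)-U_{i,j}(t)|\le\Delta_k$ for all $i,j$, and *inaccurate* otherwise. Let $F$ be the number of inaccurate rounds in the run. The three lemmas used below are proved after the main argument.

*Proof of Theorem 3.1.* Fix $\Delta>0$. Let $M$ be the number of rounds with $\delta_{\min}(t)<\Delta$, and let $m$ be the batch containing round $T$. By Lemma A.1, a round with positive regret is an exploration round, a flagged round or an inaccurate round. Lemma A.2 then gives
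$$\frac1{B_y}\sum_{t=1}^Tr_i(t)\le F+\sum_{k=1}^m\frac{C}{\Delta_k^2}\le F+\frac{2C}{\Delta_m^2}.\tag{4}$$

If $m=1$, then $\Delta_m=\Delta_1$. If $m\ge2$ and $4\Delta_{m-1}\ge\Delta$, then $1/\Delta_m^2\le32/\Delta^2$.

In the remaining case, an accurate flagged round of batch $m-1$ has $\delta_{\min}(t)\le4\Delta_{m-1}<\Delta$. So every flagged round of that batch is counted by $M$ or by $F$. Since the batch ended,
$$M+F>\frac{b}{\Delta_{m-1}^2}=\frac{b}{2\Delta_m^2}.$$

In all cases, $1/\Delta_m^2\le1/\Delta_1^2+32/\Delta^2+2(M+F)/b$. Substitute this into (4), and use $F\le CF/b$ and $5/b\le27/\log T$. On every run,
$$\sum_{t=1}^Tr_i(t)\le B_yC\Big(\frac2{\Delta_1^2}+\frac{64}{\Delta^2}+\frac{27(M+F)}{\log T}\Big).\tag{5}$$

Now take expectations. We have $\mathbb EM=T\,\mathbb P(\delta_{\min}<\Delta)$, and $27\,\mathbb EF/\log T\le\rho_T$ by Lemma A.3. This proves (3). Choosing $\Delta=\Delta_{\min}$ and applying (1) gives (2). ∎

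**Lemma A.1.** *In an accurate exploitation round that is not flagged, $r_i(t)\le0$ for every player.*

*Proof.* In deferred acceptance, an arm that has rejected $p_i$ holds another player from then on. There are only $N-1$ other players, so $p_i$ never proposes beyond its $N$-th choice. The outcome thus depends only on the first $N$ entries of each player's list.

In an unflagged round of batch $k$, each of a player's $N$ largest estimates exceeds every later one by more than $2\Delta_k$. By accuracy, the same comparisons hold strictly for the true utilities. Hence deferred acceptance on the true utilities returns $\mu_t$, however ties are broken.

Let $\mu$ be any stable matching, and break each player's ties in favor of its partner in $\mu$. Then $\mu$ remains stable, so by Lemma C.1 every player weakly prefers $\mu_t$ to $\mu$. ∎

**Lemma A.2.** *Batch $k$ has at most $C/\Delta_k^2$ rounds that are exploration rounds or flagged rounds.*

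*Proof.* Adding a context $z$ to the sample of $p_i$ multiplies $\det V_i$ by
$$1+\|z\|_{V_i^{-1}}^2>1+\Delta_k^2/\eta^2.$$
The eigenvalues of $V_i$ stay in $[\lambda,\lambda\kappa]$. So the number $n$ of additions to this sample satisfies $n\log(1+\Delta_k^2/\eta^2)\le d\log\kappa$. Since $\log(1+u)\ge u/(1+u)$ and $\Delta_k\le\Delta_1$,
$$n\le\frac{d(\eta^2+\Delta_1^2)\log\kappa}{\Delta_k^2}.$$
Every exploration round adds to at least one of the $N$ samples. By step 4, the number of flagged rounds is at most $b/\Delta_k^2+1\le(b+\Delta_1^2)/\Delta_k^2$. Adding the two counts proves the claim. ∎

**Lemma A.3.** $\mathbb EF\le2Nd\,\bar k/\sqrt\kappa$.

*Proof.* If batch $k\ge2$ starts, then $T>b/\Delta_{k-1}^2\ge2^k/(32\Delta_1^2)$, because $b\ge1/8$. So there are at most $\bar k$ batches. It suffices to show that each contributes at most $2Nd/\sqrt\kappa$ to $\mathbb EF$.

Condition on all the contexts and on the event that batch $k$ starts in round $s$. This event does not involve the noises of rounds $s,\dots,T$, so their joint law is unchanged. Let the batch continue until round $T$ by ignoring step 4, which can only add inaccurate rounds to it. Steps 1 and 2 select pairs and update the matrices $V_i$ using the contexts alone. Under the conditioning, the sampled pairs and the rounds in which they are sampled are therefore deterministic.

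Fix a round $t\ge s$ and a player $p_i$, and let $\epsilon_\ell$ be the noises in its current sample. By the definition of $\hat\theta_i$,
$$V_i^{1/2}(\hat\theta_i-\theta_i)=Z_i-\lambda V_i^{-1/2}\theta_i,\qquad Z_i:=\sum_\ell V_i^{-1/2}z_\ell\,\epsilon_\ell .$$
We have $\|\lambda V_i^{-1/2}\theta_i\|_2\le\sqrt\lambda B_\theta$. If $t$ is an exploitation round, Cauchy–Schwarz gives, for every arm $a_j$,
$$|\hat U_{i,j}(t)-U_{i,j}(t)|\le\frac{\Delta_k}{\eta}\big(\|Z_i\|_2+\sqrt\lambda B_\theta\big).\tag{6}$$
So round $t$ can be inaccurate only if $\|Z_i\|_2>R\sqrt{d\log(T^2\kappa)}$ for some $i$. In that case some coordinate of $Z_i$ exceeds $R\sqrt{\log(T^2\kappa)}$ in absolute value.

Since $\sum_\ell V_i^{-1/2}z_\ell z_\ell^\top V_i^{-1/2}\preceq I$, each coordinate of $Z_i$ has the form $\sum_\ell w_\ell\epsilon_\ell$, with deterministic weights satisfying $\sum_\ell w_\ell^2\le1$. By Lemma C.2, it exceeds that level with probability at most $2/(T\sqrt\kappa)$. Summing over $d$ coordinates, $N$ players and at most $T$ rounds gives $2Nd/\sqrt\kappa$. ∎

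### A.1 Conditionally Sub-Gaussian Noise

This subsection is not needed for the proof above. It shows that (5) also yields the theorem when Assumption 2 is replaced by the filtration condition of Lin et al. (2026). Under that condition, each observed noise is conditionally $R$-sub-Gaussian given everything seen and decided before the rewards of its round. The contexts and the choice of matching in step 2 may now depend on past rewards.

Fix $i$ and $k$. Let $X_t$ be the context that $p_i$ adds to its sample in round $t$ if this is a round of batch $k$ in which $p_i$ explores, and let $X_t=0$ otherwise. Apply Lemma C.3 with $\delta=T^{-d}$, and use $\det(V_i/\lambda)\le\kappa^d$. With probability at least $1-T^{-d}$, we get $\|Z_i\|_2^2\le R^2d\log(T^2\kappa)$ throughout the batch.

There are at most $\min\{\bar k,T\}$ batches, so (6) gives $\mathbb P(F>0)\le N\min\{\bar k,T\}\,T^{-d}$. Use (5) when $F=0$ and the trivial bound $B_yT$ otherwise. Then
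$$Reg_i(T)\le B_yC\Big(\frac{91}{\Delta_{\min}^2}+\frac2{\Delta_1^2}\Big)+B_yN\min\{\bar k,T\}\,T^{1-d}.$$
The last term is at most $B_yN$ for $d\ge2$, and is $O(\log T)$ for $d=1$.

## Appendix B. Proof of Theorem 3.3

*Proof.* We use the two instances of Lin et al. (2026). Let $\tau=T^{-1/3}$, and draw $u$ uniformly from $[0,1]$ in each round. Call the round *high* if $u>1/(1+\tau)$, which has probability at least $\tau/2$. Put $f=1$ in high rounds and $f=1/2$ otherwise.

Take $\theta_1=(\beta,1,0,0)$, $\theta_2=(0,0,1,0)$ and $\theta_3=(0,0,0,1)$. Take $x_1=(u,0,1,\frac18)$, $x_2=(0,1,0,f)$ and $x_3=(0,0,\frac18,0)$. Then
$$U=\begin{pmatrix}\beta u&1&0\\ 1&0&1/8\\ 1/8&f&0\end{pmatrix}.$$
All arms rank $p_1\succ p_2\succ p_3$, and the noise is standard Gaussian. Instance $\nu$ has $\beta=1$, and instance $\nu'$ has $\beta=1+\tau$.

For $\Delta\le1/16$, both instances satisfy
$$\mathbb P(\delta_{\min}\le\Delta)\le\mathbb P(\beta u\le\Delta)+\mathbb P(|\beta u-1|\le\Delta)\le3\Delta.$$
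Dividing the contexts and the noise by $7$ ensures $B_y\le1$ and changes only absolute constants, so we work at the scale above.

Let $r$ be the largest regret over the three players and the two instances. Put
$$n=\mathbb E_\nu\#\{t:\mu_t(1)=1\},\qquad n'=\mathbb E_{\nu'}\#\{t\text{ high}:\mu_t(1)\ne1\}.$$

**Benchmark Utilities.** The stable matching is almost surely unique, and is obtained by letting $p_1,p_2,p_3$ choose in turn. The benchmark utilities are $(\beta u,\frac18,1)$ in the high rounds of $\nu'$, and $(1,1,0)$ in all other cases.

**Regret in Each Instance.** In $\nu$, player $p_2$ never exceeds its benchmark, and it loses at least $7/8$ whenever $p_1$ takes $a_1$. Hence $n\le8r/7$.

In $\nu'$, the total utility of a matching is at most $\beta u+\frac18+f$ if it gives $a_1$ to $p_1$, and at most $2$ otherwise. In a round that is not high, both bounds are at most the benchmark total $2$. In a high round, the first bound equals the benchmark total, which exceeds $2+\frac18$. Therefore
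$$\sum_{i=1}^3r_i(t)\ge\tfrac18\,\mathbf 1\{t\text{ high},\ \mu_t(1)\ne1\},$$
and hence $n'\le24r$.

**Change of Measure.** The instances differ only in the mean reward of the pair $(p_1,a_1)$, and there by at most $\tau$. By the chain rule, the Kullback–Leibler divergence from the law of the history under $\nu$ to its law under $\nu'$ is at most $\tau^2n/2$.

The contexts of round $t$ are independent of the earlier history and have the same law in both instances. By data processing, the same divergence bound holds for the laws of $\mu_t$ given that $t$ is high. Lemma C.4 yields
$$\mathbb P_\nu(\mu_t(1)=1\mid t\text{ high})+\mathbb P_{\nu'}(\mu_t(1)\ne1\mid t\text{ high})\ge\tfrac12e^{-\tau^2n/2}.$$
Multiply by the probability that $t$ is high and sum over $t$:
$$26r\ge n+n'\ge\tfrac14T^{2/3}e^{-\tau^2n/2}.$$
If $r\le T^{2/3}$, then $\tau^2n/2\le4/7<\log2$, and the exponential exceeds $1/2$. In either case $r\ge T^{2/3}/208$. ∎

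## Appendix C. Technical Lemmas

The proof of Theorem 3.1 uses only Lemmas C.1 and C.2. Lemma C.3 is used only in Appendix A.1, and Lemma C.4 only in Appendix B.

**Lemma C.1** (Gale and Shapley, 1962, Theorems 1 and 2). *With strict preferences, player-proposing deferred acceptance returns a stable matching that every player weakly prefers to every other stable matching.*

**Lemma C.2** (Sub-Gaussian Tail; Lattimore and Szepesvári, 2020, Theorem 5.3 and Lemma 5.4). *Let the variables $\epsilon_\ell$ be independent, with $\mathbb Ee^{s\epsilon_\ell}\le e^{s^2R^2/2}$ for all real $s$. If the constants $w_\ell$ satisfy $\sum_\ell w_\ell^2\le1$, then for every $a\ge0$,*
$$\mathbb P\Big(\Big|\sum_\ell w_\ell\epsilon_\ell\Big|>Ra\Big)\le2e^{-a^2/2}.$$

**Lemma C.3** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(\mathcal F_t)$ be a filtration. Let $X_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and let $\epsilon_t$ be $\mathcal F_t$-measurable and $R$-sub-Gaussian given $\mathcal F_{t-1}$. Put $V_t=\lambda I+\sum_{s\le t}X_sX_s^\top$ with $\lambda>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,*
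$$\Big\|\sum_{s\le t}X_s\epsilon_s\Big\|_{V_t^{-1}}^2\le R^2\big(\log\det(V_t/\lambda)+2\log(1/\delta)\big).$$

**Lemma C.4** (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2). *For probability measures $P,Q$ on a common space and any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-D(P\|Q)}$, where $D$ is the Kullback–Leibler divergence.*
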